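\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathscr L}
\newcommand{\TT}{\mathcal T}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Bistochastic Diffusion Maps recover the heat semigroup of every distribution at almost all bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an i.i.d.\ sample from an arbitrary Borel probability measure $\rho$ on $\R^p$, we consider the Gaussian graph Laplacian with bistochastic (Sinkhorn) normalization. We prove that its resolvent and semigroup converge strongly to those of the Laplace operator of $\rho$. The bandwidth $t\to0$ only has to stay above $n^{-\alpha}$ for some $\alpha<2/(p+2)$ and to avoid a set of logarithmic density zero that depends on $\rho$. This exceptional set cannot be removed, even for a bounded density on an interval.

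For compactly supported doubling measures there is no exceptional set. If balls of radius $\sqrt t$ have mass much larger than $(\log n)/n$, then every symmetric rescaling of the Gaussian kernel is consistent, provided that its degrees converge and stay bounded away from zero and infinity. This includes eigenvalues and eigenspaces when the limit has compact resolvent, and it covers unnormalized Laplacian Eigenmaps on Ahlfors regular rectifiable sets. The proofs rest on inequalities in the Gaussian reproducing kernel Hilbert space that hold for every point configuration.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Laplacian Eigenmaps \cite{BN} and Diffusion Maps \cite{CL} represent a point cloud through the low end of the spectrum of a graph Laplacian. Their justification is that this matrix approximates a differential operator attached to the sampling distribution. On smooth closed manifolds the approximation is well understood, including rates of convergence \cite{GGHS,CW,Wahl,GLV}. The algorithms, however, accept any data set, and the manifold hypothesis is hard to check. One would like to know what they compute when it fails.

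Existing answers treat particular classes of singular spaces. Pointwise behavior near boundaries and intersections is described in \cite{BQWZ}. Spectral convergence is known for manifolds with boundary and certain glued spaces \cite{Lu}, for intersecting manifolds \cite{BS}, and for non-collapsed Ricci limit spaces \cite{Ina}. Divol \cite{Div} compares the empirical and the population Laplacian at the same bandwidth, assuming coarse doubling and Poincar\'e inequalities.

Another body of work concerns the bistochastic normalization, in which the kernel matrix is rescaled to have unit row and column sums. Up to a factor, this matrix is also the entropic optimal transport plan from the sample to itself. Its Laplacian converges pointwise on smooth manifolds \cite{MC,CLa} and spectrally on flat tori \cite{WR}. The small-bandwidth limit of the population problem is studied in \cite{MP,MX,MX2}, for densities satisfying regularity assumptions or for finitely supported measures.

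Our starting point is Wahl's comparison \cite{Wahl} of the graph Laplacian with kernel PCA for the heat kernel, continued in \cite{SW}. It works because the heat kernel is positive semi-definite and integrates to one. Exactly one symmetric rescaling of the Gaussian kernel has both properties on the sample, namely the bistochastic one. We show that these two properties can replace all geometric assumptions, apart from a sparse set of bandwidths, and that this set is really present.

\subsection{Gaussian graph Laplacians and their normalizations}

Let $\rho$ be a Borel probability measure on $\R^p$, and let $X_1,X_2,\dots$ be i.i.d.\ with law $\rho$. For $t>0$ put
\[
w_t(x,y)=\exp\Big(-\frac{|x-y|^2}{4t}\Big).
\]
Given weights $a_1,\dots,a_n>0$, which may depend on $t$ and on the whole sample, define
\begin{equation}\label{eq:L}
W_{ij}=\frac{a_ia_j}{n}w_t(X_i,X_j),\qquad D_i=\sum_{j=1}^nW_{ij},\qquad \LL=\frac{\operatorname{diag}(D_1,\dots,D_n)-W}{t}.
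\end{equation}
The choice $a_i=(4\pi t)^{-d/4}$ gives the \emph{unnormalized} Laplacian studied in \cite{Wahl}. By Sinkhorn's theorem \cite{Sin} there is a unique choice with $D_1=\dots=D_n=1$. It gives the \emph{bistochastic} Laplacian $\LL=(I-W)/t$, which requires no knowledge of a dimension.

We equip $\R^n$ with $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and write $S_nf=(f(X_i))_{i\le n}$. The eigenvalues of $\LL$ are $0=\lambda_1\le\dots\le\lambda_n$, with eigenvectors $u^{(1)},\dots,u^{(n)}$ orthonormal for $\langle\cdot,\cdot\rangle_n$. The energy of $u\in\R^n$ is $\EE_n(u)=\langle u,\LL u\rangle_n$.

\subsection{Laplace operator and heat semigroup of a measure}

Let $\theta:\R^p\to(0,\infty)$ be measurable and bounded away from zero and infinity, and put $m=\theta\rho$. Let $C_b^2$ be the space of functions with bounded continuous derivatives of orders $0,1,2$. Let $\mathcal G$ be the closure of $\{(G,\nabla G):G\in C_b^2\}$ in $L^2(\rho)\oplus L^2(m;\R^p)$, and set
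\[
\EE(f)=\min\Big\{\int|v|^2\,dm:\ (f,v)\in\mathcal G\Big\},\qquad \min\emptyset=\infty.
\]
The minimizer $\nabla_mf$ is linear in $f$ and orthogonal to $\{v:(0,v)\in\mathcal G\}$. Hence $\EE$ is a closed, densely defined quadratic form on $L^2(\rho)$. We denote its self-adjoint operator by $H$. Unless another choice is specified, $\theta=1$, and we call $H$ the \emph{Laplace operator of $\rho$} and $(e^{-sH})_{s>0}$ its heat semigroup.

This is the standard relaxation of the Dirichlet integral with respect to a measure \cite{BBS}, and it agrees with the Cheeger energy of metric measure theory \cite{LPR}. For the uniform distribution on a closed manifold, $H$ is the Laplace--Beltrami operator. One obtains the Neumann Laplacian on a Lipschitz domain, the Ornstein--Uhlenbeck operator for a Gaussian measure, and $H=0$ for a finitely supported measure.

If $g=(I+H)^{-1}f$ and $b=\nabla_mg$, then the orthogonality above gives
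\begin{equation}\label{eq:weak}
\begin{split}
\int Gf\,d\rho&=\int Gg\,d\rho+\int\langle\nabla G,b\rangle\,dm\qquad(G\in C_b^2),\\
\int fg\,d\rho&=\|g\|_\rho^2+\|b\|_m^2.
\end{split}
\end{equation}
Here $\|\cdot\|_\rho$ and $\|\cdot\|_m$ are $L^2$ norms. When $H$ has compact resolvent, we write $0=\mu_1\le\mu_2\le\cdots$ for its eigenvalues and $\phi_1,\phi_2,\dots$ for orthonormal eigenfunctions.

\subsection{Three main results}

Let $t=t_n\to0$ be deterministic. We say that $\LL$ \emph{converges strongly} to $H$ if, for every $f\in L^2(\rho)$ and every continuous $\varphi:[0,\infty)\to\R$ vanishing at infinity,
\begin{equation}\label{eq:strong}
\|\varphi(\LL)S_nf-S_n\varphi(H)f\|_n\longrightarrow0\qquad\text{almost surely.}
\end{equation}
This includes resolvents and semigroups. In the bistochastic case $W$ has spectrum in $[0,1]$, so it also gives $\|W^{\lfloor s/t\rfloor}S_nf-S_ne^{-sH}f\|_n\to0$ for each $s>0$. If $H\phi=\mu\phi$, it shows that $S_n\phi$ lies asymptotically in the span of the eigenvectors with eigenvalues in any fixed neighborhood of $\mu$.

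A measurable set $\TT\subseteq(0,1]$ has \emph{logarithmic density one} if
\[
\frac1T\operatorname{Leb}\{\tau\in[0,T]:e^{-\tau}\in\TT\}\to1\qquad(T\to\infty).
\]
A number $d\in[0,p]$ is a \emph{covering exponent} of $\rho$ if every bounded part of $\supp\rho$ can be covered by $O(r^{-d})$ balls of radius $r\to0$. The value $d=p$ is always allowed.

\begin{thm}\label{thm:all}
Let $\rho$ be any Borel probability measure on $\R^p$, and let $d$ be a covering exponent. There is a set $\TT$ of logarithmic density one, depending only on $\rho$, with the following property. If $t_n\in\TT$, $t_n\to0$, and $t_n\ge n^{-\alpha}$ for some $0<\alpha<2/(d+2)$ and all large $n$, then the bistochastic Laplacian converges strongly to the Laplace operator of $\rho$.
\end{thm}

Although $\TT$ is unknown, a random bandwidth hits it with probability tending to one. This gives a single procedure that works for all distributions.

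\begin{corollary}\label{cor:random}
Let $0<\alpha<2/(p+2)$ and $t_n=n^{-\alpha Z}$, where $Z$ is uniform on $[1/2,1]$ and independent of the sample. Then, for every Borel probability measure $\rho$ on $\R^p$, the bistochastic Laplacian satisfies \eqref{eq:strong} with convergence in probability.
\end{corollary}

The next result shows that exceptional bandwidths exist. They are not an effect of having too few observations.

\begin{thm}\label{thm:counter}
There is a measure $\rho$ with a bounded positive density on $[-1,1]$ whose Laplace operator has compact resolvent and $\mu_2>0$, and for which the following holds. Given any sequence $\varepsilon_n\to0$, there are bandwidths $t_n\to0$, with $t_n\ge\varepsilon_n$ for large $n$, such that the bistochastic Laplacian satisfies $\lambda_2\to0$ almost surely and does not converge strongly to $H$.
\end{thm}

Thus the algorithm can report two perfectly separated clusters for a distribution that satisfies a Poincar\'e inequality. A mild growth condition excludes this. Recall that $\rho$ is \emph{doubling} if $\rho(B(x,2r))\le C\rho(B(x,r))$ for all $x\in\supp\rho$ and $r>0$. For such measures we can treat every normalization that satisfies the following assumption.

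\begin{assumption}\label{ass:deg}
There are constants $c_1,C_1>0$ such that, almost surely, $c_1\le D_i\le C_1$ for all $i\le n$ and all large $n$, and $n^{-1}\sum_i|D_i-\theta(X_i)|\to0$.
\end{assumption}

The bistochastic Laplacian always satisfies Assumption \ref{ass:deg} with $\theta=1$.

\begin{thm}\label{thm:doubling}
Let $\rho$ be compactly supported and doubling, and put $V(r)=\inf_{x\in\supp\rho}\rho(B(x,r))$. Suppose that $t_n\to0$, that $nV(\sqrt{t_n})/\log n\to\infty$, and that Assumption \ref{ass:deg} holds. Then $\LL$ converges strongly to the operator $H$ associated with $\rho$ and $\theta$.

If in addition $H$ has compact resolvent, then almost surely $\lambda_j\to\mu_j$ for every $j\le\dim L^2(\rho)$. Moreover, if $\mu_j<\mu_{j+1}$, then almost surely
\begin{equation}\label{eq:spaces}
\inf_{O\in O(j)}\sum_{k=1}^j\Big\|S_n\phi_k-\sum_{l=1}^jO_{lk}u^{(l)}\Big\|_n^2\longrightarrow0,
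\end{equation}
where $O(j)$ is the orthogonal group.
\end{thm}

In short, convergence of the degrees implies convergence of the operator. Neither rectifiability nor a Poincar\'e inequality is assumed. For the matrix considered in \cite{Wahl} we obtain the following, where $\mathcal H^d$ denotes Hausdorff measure.

\begin{corollary}\label{cor:rect}
Let $\M\subset\R^p$ be compact and $d$-rectifiable, with $cr^d\le\mathcal H^d(\M\cap B(x,r))\le Cr^d$ for $x\in\M$ and $0<r\le1$. Let $\rho=\theta\,\mathcal H^d|_\M$, with $\theta$ measurable and bounded away from zero and infinity. If $t_n\to0$ and $nt_n^{d/2}/\log n\to\infty$, then Theorem \ref{thm:doubling} applies to the unnormalized Laplacian with this $\theta$. If $\M$ is a finite union of bi-Lipschitz images of $[0,1]^d$, then $H$ has compact resolvent, so eigenvalues and eigenspaces converge.
\end{corollary}

The pieces of $\M$ may intersect or touch in any way. In comparison, \cite{Wahl} treats the uniform distribution on a smooth closed manifold, and its error bounds tend to zero when $t\to0$ and $nt^{d/2+2}/\log n\to\infty$. The works \cite{WR,CW,Wahl,GLV} provide rates, whereas our results are qualitative. Theorem \ref{thm:all} also does not assert that $\lambda_j\to\mu_j$, since strong convergence allows additional eigenvalues, caused for example by outliers. By Theorem \ref{thm:counter}, the doubling assumption cannot be dropped from Theorem \ref{thm:doubling}.

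\subsection{Previous and new proof map}

Earlier proofs compute the limit of the graph energy in local coordinates, or compare $w_t$ with a heat kernel through a short-time expansion. Neither tool is available for a general measure. We work instead with the matrix
\[
\Gamma=\frac1{2t}\,\mathbb E\big[(Y-X)(Y-X)^\top\mid X\big],
\]
where $X\to Y$ is one step of the random walk on the graph. The proof has the form
\[
\text{positive definiteness}\ \overset{(1)}{\Longrightarrow}\ \Gamma\preceq I\text{ weakly}\ \Longrightarrow\
\begin{cases}\limsup\EE_n\le\EE&(2),\\ \liminf\EE_n\ge\EE&(3).\end{cases}
\]
Step (1) holds for every configuration and every normalization (Lemma \ref{lem:average}), and step (2) is a Taylor expansion. For step (3) we interpolate a vector by its conditional expectation after one step. The transition laws form an exponential family, so the Cram\'er--Rao argument bounds the gradient of the interpolant in terms of the same matrix $\Gamma$ (Lemma \ref{lem:dual}). An upper bound on $\Gamma$ therefore gives both inequalities, with matching constants.

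The difficulty is that (3) tests $\Gamma$ against vector fields that are only square-integrable, and $\Gamma$ may be large where they concentrate. Lemma \ref{lem:pointwise} bounds $\Gamma$ pointwise by the logarithm of a ratio of masses at two comparable scales. This is bounded for doubling measures. For general measures it telescopes over the scales, which leads to the set $\TT$.

Several ingredients have precedents. Interpolation by local averaging is used in \cite{BIK}. Covariance inequalities are applied to entropic potentials in \cite{CP,MX,MX2}, and \cite{KO} compares the Poincar\'e constant of a general measure with the gap of a related Gaussian Markov chain. The telescoping argument is in the spirit of local entropy averages \cite{HS}. The sensitivity of weighted Sobolev spaces to the integrability exponent, which lies behind Theorem \ref{thm:counter}, is studied in \cite{DS}.

\paragraph{Further basic notation.}
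We write $\hat\rho=n^{-1}\sum_i\delta_{X_i}$ and often suppress the index $n$. For a finite measure $\sigma$ and $s>0$, put
\[
\sigma_s(x)=\int w_s(x,y)\,\sigma(dy).
\]
This quantity is increasing in $s$. From $|x-y|^2\le2|x-x'|^2+2|x'-y|^2$ we get
\begin{equation}\label{eq:shift}
w_s(x',y)\le e^{|x-x'|^2/(4s)}\,w_{2s}(x,y).
\end{equation}
For a vector field $v$, the sum of its supremum norm and its Lipschitz constant is $\|v\|_{\rm Lip}$. Positive constants $c,C$ may change between lines and never depend on $n$ or $t$.

\section{The Gaussian kernel as reproducing kernel}\label{sec:rkhs}

Fix $t\in(0,1]$ and a nonzero finite measure $\sigma$ with compact support. Define
\[
\pi(dx,dy)=w_t(x,y)\sigma(dx)\sigma(dy),\qquad \nu=\sigma_t\,\sigma,\qquad P(x,dy)=\frac{w_t(x,y)\sigma(dy)}{\sigma_t(x)}.
\]
Both marginals of $\pi$ equal $\nu$. The Markov kernel $P$ is defined for all $x\in\R^p$ and is self-adjoint on $L^2(\nu)$. In Sections \ref{sec:rkhs} and \ref{sec:interp}, constants depend only on $p$ and on an upper bound for $|\nu|=\nu(\R^p)$.

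The graph \eqref{eq:L} corresponds to $\sigma=n^{-1}\sum_ia_i\delta_{X_i}$. In that case $\nu=n^{-1}\sum_iD_i\delta_{X_i}$ and
\begin{equation}\label{eq:energy}
\EE_n(u)=\frac1{2t}\int(u(x)-u(y))^2\,d\pi=\frac1t\langle u,(I-P)u\rangle_{L^2(\nu)}.
\end{equation}
Here $u(X_i)$ stands for $u_i$. Coinciding observations are kept as separate atoms, so such integrals are sums over indices.

Let $\Phi$ be the feature map of $w_t$, so that $\langle\Phi(x),\Phi(y)\rangle=w_t(x,y)$ and $\|\Phi(x)\|=1$.

\subsection{Averaged bounds}

\begin{lemma}\label{lem:average}
For $\xi\in\R^p$, bounded Lipschitz $v:\R^p\to\R^p$ and $G\in C_b^2$,
\begin{align}
\int e^{\langle\xi,x-y\rangle}\,d\pi&\le|\nu|e^{t|\xi|^2},\label{eq:subg}\\
\frac1{2t}\int\langle v(x),x-y\rangle^2\,d\pi&\le\int|v|^2\,d\nu+C\|v\|_{\rm Lip}^2\sqrt t,\label{eq:field}\\
\frac1{2t}\int(G(x)-G(y))^2\,d\pi&\le\int|\nabla G|^2\,d\nu+C_G\sqrt t.\label{eq:upper}
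\end{align}
The constant $C_G$ depends on $G$ only through bounds on its first two derivatives.
\end{lemma}

\begin{proof}
Completing the square gives $w_t(x,y)e^{\langle\xi,x-y\rangle}=e^{t|\xi|^2}w_t(x-2t\xi,y)$. Hence the left side of \eqref{eq:subg} equals
\[
e^{t|\xi|^2}\Big\langle\int\Phi(x-2t\xi)\,\sigma(dx),\int\Phi(y)\,\sigma(dy)\Big\rangle.
\]
By translation invariance both vectors have squared norm $|\nu|$, and \eqref{eq:subg} follows. In particular $\int|x-y|^k\,d\pi\le Ct^{k/2}$ for $k=2,3,4$.

Next,
\[
\nabla_x\nabla_y^\top w_t(x,y)=\Big(\frac I{2t}-\frac{(x-y)(x-y)^\top}{4t^2}\Big)w_t(x,y).
\]
The vector $\int\sum_kv_k(x)\,\partial_k\Phi(x)\,\sigma(dx)$ has nonnegative squared norm, so
\[
\frac1{2t}\int\langle v(x),x-y\rangle\langle v(y),x-y\rangle\,d\pi\le\int\langle v(x),v(y)\rangle\,d\pi\le\int|v|^2\,d\nu.
\]
Replacing $v(y)$ by $v(x)$ on the left costs at most $\|v\|_{\rm Lip}^2(2t)^{-1}\int|x-y|^3d\pi$. This proves \eqref{eq:field}. Finally, \eqref{eq:upper} follows from \eqref{eq:field} with $v=\nabla G$, Taylor's formula and the moment bounds.
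\end{proof}

\subsection{Pointwise bounds}

Put
\[
\kappa(x)=1+\frac1t\int|x-y|^2\,P(x,dy).
\]
The following lemma controls $\kappa$ through the marginal $\nu$ alone. In the bistochastic case $\nu=\hat\rho$, so no information on the weights $a_i$ is needed.

\begin{lemma}\label{lem:pointwise}
For every $x\in\R^p$,
\[
\sigma_{2t}(x)\le2^p\sqrt{\nu_{2t}(x)}\qquad\text{and}\qquad\kappa(x)\le1+8\log\Big(4^p\,\frac{\nu_{4t}(x)}{\nu_{t/2}(x)}\Big).
\]
\end{lemma}

\begin{proof}
For bounded $\psi$ we have $\|\int\psi\Phi\,d\sigma\|^2=\int\psi(y)\psi(y')\,\pi(dy,dy')\le\int\psi^2d\nu$. Taking the inner product with $\Phi(z)$ gives
\[
\int w_t(z,y)\psi(y)\,\sigma(dy)\le\Big(\int\psi^2\,d\nu\Big)^{1/2}\qquad(z\in\R^p).
\]
Choose $\psi=w_{4t}(x,\cdot)$ and average over $z\sim N(x,6tI)$. The average of $w_t(z,y)$ is $2^{-p}w_{4t}(x,y)$, and $w_{4t}^2=w_{2t}$. This yields the first claim.

Together with \eqref{eq:shift}, it implies $\sigma_t(y)\le2^pe^{|x-y|^2/(16t)}\sqrt{\nu_{4t}(x)}$ for all $y$. Since $\sigma=\nu/\sigma_t$, we obtain
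\[
\sigma_t(x)=\int\frac{w_t(x,y)}{\sigma_t(y)}\,\nu(dy)\ge2^{-p}\,\frac{\nu_{t/2}(x)}{\sqrt{\nu_{4t}(x)}}.
\]
Therefore
\[
\int e^{|x-y|^2/(8t)}P(x,dy)=\frac{\sigma_{2t}(x)}{\sigma_t(x)}\le4^p\frac{\nu_{4t}(x)}{\nu_{t/2}(x)},
\]
and Jensen's inequality gives the second claim.
\end{proof}

\section{The approximation error}

From now on $\sigma$ is the measure of the graph \eqref{eq:L}, except in Section \ref{sec:counter}.

\subsection{Interpolation of vectors}\label{sec:interp}

Fix $\delta\in(0,1]$ and put $s=t/(1+\delta)$. For $u\in\R^n$ define
\[
Q(x,dy)=\frac{w_s(x,y)\sigma(dy)}{\sigma_s(x)},\qquad F(x)=F_u(x)=\int u(y)\,Q(x,dy).
\]
The function $F$ is smooth, belongs to $C_b^2$, and satisfies $|F|\le\|u\|_\infty$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla F(x)=\frac1{2s}\Cov_{Y\sim Q(x,\cdot)}(u(Y),Y).
\end{equation}
Using the slightly smaller bandwidth $s$ lets us move the base point without losing control of the tails.

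\begin{lemma}\label{lem:dom}
If $|x-x'|\le\delta\sqrt t$, then $Q(x,\cdot)\le e^{2\delta\kappa(x')}P(x',\cdot)$.
\end{lemma}

\begin{proof}
Let $\psi(y)=(|x'-y|^2-(1+\delta)|x-y|^2)/(4t)$. The inequality $|a+b|^2\le(1+\delta)|a|^2+(1+\delta^{-1})|b|^2$, applied in both directions, gives
\[
-\delta\Big(1+\frac{|x'-y|^2}t\Big)\le\psi(y)\le\frac\delta2.
\]
The density of $Q(x,\cdot)$ with respect to $P(x',\cdot)$ is $e^\psi/\int e^\psi\,dP(x',\cdot)$. By Jensen's inequality it is at most $e^{\delta/2+\delta\kappa(x')}$.
\end{proof}

Let $\mathcal A$ be a finite family of disjoint Borel sets, called \emph{cells}, each of diameter at most $\delta\sqrt t$ and with positive $m$- and $\nu$-measure. Let $U$ be their union. For $x\in A\in\mathcal A$ define
\begin{gather*}
\omega(x)=\frac{m(A)}{\nu(A)},\qquad K(x)=\max_{i:X_i\in A}\kappa(X_i),\\
\Gamma(x)=\frac1{2t\,\nu(A)}\int_{x'\in A}(y-x')(y-x')^\top\,\pi(dx',dy).
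\end{gather*}
Then $0\preceq\Gamma\preceq KI$. Put $\Lambda=(1+\delta)\exp(2\delta\sup_UK)$.

\begin{lemma}\label{lem:dual}
For $u\in\R^n$, $b\in L^2(m;\R^p)$ and bounded Lipschitz $v$,
\begin{align}
\int_U|\langle\nabla F,b\rangle|\,dm&\le\Lambda\,\EE_n(u)^{1/2}\Big(\int_U\omega\,\langle b,\Gamma b\rangle\,dm\Big)^{1/2},\label{eq:dual}\\
\int_U\omega^{-1}\langle v,\Gamma v\rangle\,dm&\le\int|v|^2\,d\nu+C\|v\|_{\rm Lip}^2\sqrt t.\label{eq:Gamma}
\end{align}
Moreover, if $x$ and the observation $x'$ lie in the same cell, then
\begin{equation}\label{eq:close}
(F(x)-u(x'))^2\le\Lambda\int(u(y)-u(x'))^2\,P(x',dy).
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in A$, let $x'\in A$ be an observation, and let $\xi\in\R^p$. By \eqref{eq:grad}, the Cauchy--Schwarz inequality and Lemma \ref{lem:dom},
\[
|\langle\nabla F(x),\xi\rangle|\le\frac\Lambda{2t}\big(\Var_{P(x',\cdot)}u\big)^{1/2}\Big(\int\langle\xi,y-x'\rangle^2P(x',dy)\Big)^{1/2}.
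\]
Averaging over $x'$ with respect to $\nu|_A/\nu(A)$ gives
\[
|\langle\nabla F(x),\xi\rangle|\le\Lambda\Big(\frac1{2t\,m(A)}\int_A\Var_{P(x',\cdot)}u\ \nu(dx')\Big)^{1/2}\big(\omega(x)\langle\xi,\Gamma(x)\xi\rangle\big)^{1/2}.
\]
Set $\xi=b(x)$, integrate over $U$, and apply the Cauchy--Schwarz inequality once more. This proves \eqref{eq:dual}, because $(I-P)^2\succeq0$ and \eqref{eq:energy} imply
\[
\int\Var_{P(x',\cdot)}u\ \nu(dx')=\langle u,(I-P^2)u\rangle_{L^2(\nu)}\le2t\,\EE_n(u).
\]

The left side of \eqref{eq:Gamma} equals
\[
\sum_A\frac1{m(A)}\int_A\frac1{2t}\int_{x'\in A}\langle v(x),y-x'\rangle^2\,\pi(dx',dy)\,m(dx).
\]
Replacing $v(x)$ by $v(x')$ costs at most $\|v\|_{\rm Lip}^2t^{-1/2}\int|x'-y|^2d\pi\le C\|v\|_{\rm Lip}^2\sqrt t$. Now apply \eqref{eq:field}. Finally, \eqref{eq:close} follows from Jensen's inequality and Lemma \ref{lem:dom}.
\end{proof}

Far from the observations, $\nabla F$ can be large. A cutoff takes care of this.

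\begin{lemma}\label{lem:cut}
Let $0<\eta\le1/2$ and $\chi=\sigma_s/(\sigma_s+\eta)$. On all of $\R^p$,
\[
|\nabla(\chi F)|\le C\|u\|_\infty\sqrt{\frac{\log(1/\eta)}t},\qquad|\nabla\chi|\le C(1-\chi)\sqrt{\frac{\log(1/\eta)}t}.
\]
On each cell $A$ we have $1-\chi\le C\eta/\nu(A)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pointwise}, $\sigma_{2s}\le\sigma_{2t}\le C$. Jensen's inequality gives
\[
M(x):=\int|x-y|^2Q(x,dy)\le8s\log\frac{\sigma_{2s}(x)}{\sigma_s(x)}\le8s\log\frac C{\sigma_s(x)}.
\]
Distinguishing the cases $\sigma_s\ge\eta$ and $\sigma_s<\eta$, we get $\chi\sqrt M\le C\sqrt{t\log(1/\eta)}$. The gradient bounds now follow from
\[
|\nabla F|\le\frac{\|u\|_\infty\sqrt M}{2s},\qquad|\nabla\chi|=\chi(1-\chi)|\nabla\log\sigma_s|\le\chi(1-\chi)\frac{\sqrt M}{2s}.
\]
On $A$ we have $\sigma_s\ge e^{-1/2}\sigma(A)\ge c\,\nu(A)$, because $\sigma=\nu/\sigma_t$ and $\sigma_t\le C$.
\end{proof}

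\subsection{A criterion for strong convergence}

Now let $t=t_n\to0$ and $\delta=\delta_n\to0$, and let the cells be deterministic and depend on $n$. We collect what is needed in four conditions, each required to hold almost surely.

\begin{description}
\item[(C1)] There is $\beta>0$ such that $\rho(A)\ge t^\beta$ for all cells and all large $n$. Moreover, $\max_{A\in\mathcal A}|\hat\rho(A)/\rho(A)-1|\to0$.
\item[(C2)] For every ball $B$, $\rho(B\setminus U)=o\big(t/\log(1/t)\big)$.
\item[(C3)] $\delta\sup_UK\to0$, so that $\Lambda\to1$.
\item[(C4)] There is a countable set of bounded Lipschitz functions $f$, dense in $L^2(\rho)$, such that each $b=\nabla_m(I+H)^{-1}f$ satisfies
\[
\limsup_{n\to\infty}\int_U\omega\,\langle b,\Gamma b\rangle\,dm\le\|b\|_m^2.
\]
\end{description}

\begin{prop}\label{prop:strong}
Under Assumption \ref{ass:deg} and (C1)--(C4), $\LL$ converges strongly to $H$.
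\end{prop}

\begin{proof}
We first compare the two $L^2$ norms. Put
\[
\gamma=\sum_{A\in\mathcal A}\frac{\rho|_A\otimes\hat\rho|_A}{\hat\rho(A)}.
\]
Its first marginal is $\rho|_U$, and its second marginal is $(1+o(1))\hat\rho|_U$, uniformly. By (C2) its mass tends to one. From \eqref{eq:close}, \eqref{eq:energy} and $\hat\rho\le\nu/c_1$ we get, for all large $n$ and all $u$,
\begin{equation}\label{eq:L2}
\int(F_u(x)-u(x'))^2\,\gamma(dx,dx')\le Ct\,\EE_n(u).
\end{equation}

Take $f$ from (C4), and put $g=(I+H)^{-1}f$, $b=\nabla_mg$, $u=(I+\LL)^{-1}S_nf$ and $F=F_u$. The maximum principle gives $\|u\|_\infty\le\|f\|_\infty$. Also
\[
E_n:=\langle u,S_nf\rangle_n=\|u\|_n^2+\EE_n(u)\le\|f\|_\infty^2.
\]
Since $f$ is Lipschitz, \eqref{eq:L2} implies
\begin{equation}\label{eq:L2b}
\|F\|_\rho=\|u\|_n+o(1),\qquad\int Ff\,d\rho=E_n+o(1).
\end{equation}

Use Lemma \ref{lem:cut} with $\eta=t^{\beta+1}$. By (C1), both $1-\chi$ and $\nabla\chi$ tend to zero uniformly on $U$. Given $\varepsilon>0$, choose $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, $|\nabla\zeta|\le\varepsilon$ and $\|1-\zeta\|_\rho\le\varepsilon$. For $G=\zeta\chi F$ we have
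\begin{align*}
\int\langle\nabla G,b\rangle\,dm={}&\int\chi F\langle\nabla\zeta,b\rangle\,dm+\int_{U^c}\zeta\langle\nabla(\chi F),b\rangle\,dm\\
&+\int_U\zeta F\langle\nabla\chi,b\rangle\,dm+\int_U\zeta\chi\langle\nabla F,b\rangle\,dm.
\end{align*}
The first term is $O(\varepsilon)$. The second tends to zero by Lemma \ref{lem:cut}, (C2) and the Cauchy--Schwarz inequality. The third also tends to zero. By \eqref{eq:dual}, (C3) and (C4), the fourth is at most $\EE_n(u)^{1/2}\|b\|_m+o(1)$. Inserting $G$ into \eqref{eq:weak} and using \eqref{eq:L2b}, we obtain
\begin{align*}
E_n&\le\|u\|_n\|g\|_\rho+\EE_n(u)^{1/2}\|b\|_m+O(\varepsilon)+o(1)\\
&\le\Big(E_n\int fg\,d\rho\Big)^{1/2}+O(\varepsilon)+o(1).
\end{align*}
Hence $\limsup E_n\le\int fg\,d\rho$.

Now let $G\in C_b^2$ be fixed. Expanding the quadratic form of $I+\LL$ gives
\[
\|u-S_nG\|_n^2\le E_n-2\langle S_nf,S_nG\rangle_n+\|S_nG\|_n^2+\EE_n(S_nG).
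\]
Assumption \ref{ass:deg} and the strong law give $\int|\nabla G|^2d\nu\to\|\nabla G\|_m^2$. By \eqref{eq:upper} and \eqref{eq:weak}, the upper limit of the right side is therefore at most
\[
\|G-g\|_\rho^2+\|\nabla G-b\|_m^2.
\]
Since $(g,b)\in\mathcal G$, we can make this arbitrarily small along a sequence of functions $G$. As $\|S_n(G-g)\|_n\to\|G-g\|_\rho$, we conclude that $\|u-S_ng\|_n\to0$ almost surely.

By density and the strong law, \eqref{eq:strong} holds for $\varphi(\lambda)=(1+\lambda)^{-1}$ and every $f\in L^2(\rho)$. The functions $\varphi$ for which \eqref{eq:strong} holds for every $f$ form a uniformly closed algebra. The Stone--Weierstrass theorem finishes the proof.
\end{proof}

\section{Additional proofs}

\subsection{Proof of Theorem \ref{thm:all} and Corollary \ref{cor:random}}

Here $m=\rho$ and $\nu=\hat\rho$. We construct $\TT$ and then verify (C1)--(C4).

\paragraph{Averaging over scales.}
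Define
\[
\ell_t(x)=\mathbf 1\{\rho_{t/8}(x)\ge t^{p+3}\}\Big(1+\log\frac{\rho_{16t}(x)}{\rho_{t/8}(x)}\Big).
\]
For all $x\in\R^p$ and $T>0$ we have
\begin{equation}\label{eq:telescope}
\int_0^T\ell_{e^{-\tau}}(x)\,d\tau\le CT,
\end{equation}
with $C$ depending only on $p$.

\begin{proof}
The function $\psi(\tau)=\log\max\{\rho_{e^{-\tau}}(x),e^{-(p+3)T}\}$ is non-increasing on $\R$ and takes values in $[-(p+3)T,0]$. For $0\le\tau\le T$,
\[
\ell_{e^{-\tau}}(x)\le1+\psi(\tau-\log16)-\psi(\tau+\log8).
\]
The integral of the right side telescopes and is at most $T+(p+3)T\log128$.
\end{proof}

\paragraph{Choice of the bandwidths.}
Fix bounded Lipschitz functions $f_1,f_2,\dots$, dense in $L^2(\rho)$, and put $b_l=\nabla_\rho(I+H)^{-1}f_l$. For each $l$ choose vector fields $v_{l,N}$, $N\ge0$, such that $\|v_{l,N}\|_{\rm Lip}\le2^N$ and $v_{l,N}\to b_l$ in $L^2(\rho)$ as $N\to\infty$. This is possible by repeating the terms of an approximating sequence that starts with zero. For $2^N\le\log(1/t)<2^{N+1}$ set
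\[
e_l(t)=\int|b_l-v_{l,N}|^2\,\ell_t\,d\rho,\qquad e(t)=\sum_{l\ge1}2^{-l}\min\{1,e_l(t)\}.
\]
By Fubini's theorem and \eqref{eq:telescope},
\[
2^{-N}\int_{2^N}^{2^{N+1}}e_l(e^{-\tau})\,d\tau\le C\|b_l-v_{l,N}\|_\rho^2\longrightarrow0.
\]
Dominated convergence in $l$ shows that $\epsilon_N:=2^{-N}\int_{2^N}^{2^{N+1}}e(e^{-\tau})\,d\tau\to0$.

Let $\TT$ consist of those $t$ in the $N$th block for which $e(t)\le\sqrt{\epsilon_N}$, for $N\ge0$. By Markov's inequality, at most a fraction $\sqrt{\epsilon_N}$ of the $N$th block is excluded on the logarithmic scale. Thus $\TT$ has logarithmic density one, and for every $l$,
\begin{equation}\label{eq:good}
e_l(t)\to0\qquad\text{as }t\to0\text{ in }\TT.
\end{equation}

\paragraph{Verification of (C1) and (C2).}
Choose $\varepsilon>0$ so small that $\beta=d/2+1+(d+1)\varepsilon$ satisfies $\beta\le p+2$ and $\beta+3\varepsilon<1/\alpha$. Put $\delta=t^\varepsilon$. Partition $\R^p$ into congruent cubes of diameter $\delta\sqrt t$, and take as cells the cubes with $\rho(A)\ge t^\beta$. There are at most $t^{-\beta}\le n$ cells.

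For a ball $B$, only $O((\delta\sqrt t)^{-d})$ cubes meet $B\cap\supp\rho$. Hence $\rho(B\setminus U)=O(t^{1+\varepsilon})$, which gives (C2). Moreover, $n\rho(A)\delta^2\ge n^{\alpha\varepsilon}$ for every cell. Lemma \ref{lem:conc} and the Borel--Cantelli lemma show that, almost surely for large $n$, $|\hat\rho(A)/\rho(A)-1|\le\delta$ for all cells. This gives (C1), and $\omega\to1$ uniformly on $U$.

\paragraph{Verification of (C3).}
Let $z$ be the center of a cell $A$. Then $\rho_{8t}(z)\ge\rho_{t/4}(z)\ge ct^\beta$. Lemma \ref{lem:conc} again shows that, almost surely for large $n$ and all cells,
\[
\hat\rho_{8t}(z)\le2\rho_{8t}(z),\qquad\hat\rho_{t/4}(z)\ge\tfrac12\rho_{t/4}(z).
\]
For $x,x'\in A$, two applications of \eqref{eq:shift} in each line give
\begin{align*}
\hat\rho_{4t}(x')&\le C\hat\rho_{8t}(z)\le C\rho_{16t}(x),\\
\hat\rho_{t/2}(x')&\ge c\hat\rho_{t/4}(z)\ge c\rho_{t/8}(x).
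\end{align*}
Also $\rho_{t/8}(x)\ge e^{-2}t^\beta\ge t^{p+3}$ for small $t$. By Lemma \ref{lem:pointwise},
\begin{equation}\label{eq:K}
K\le C\ell_t\le C\log(1/t)\qquad\text{on }U.
\end{equation}
This proves (C3).

\paragraph{Verification of (C4).}
Fix $l$, and write $b=b_l$ and $v=v_{l,N}$, where $N$ is the block of $t_n$. Then $\|v\|_{\rm Lip}\le\log(1/t)\le\log n$. Minkowski's inequality, \eqref{eq:Gamma}, $\Gamma\preceq KI$ and \eqref{eq:K} give
\[
\Big(\int_U\omega^{-1}\langle b,\Gamma b\rangle\,d\rho\Big)^{1/2}\le\Big(\int|v|^2d\hat\rho+C\sqrt t\log^2(1/t)\Big)^{1/2}+C\sqrt{e_l(t)}.
\]
The field $v$ is deterministic, so $\int|v|^2d(\hat\rho-\rho)\to0$ almost surely by Lemma \ref{lem:conc}. Furthermore $\|v\|_\rho\to\|b\|_\rho$. By \eqref{eq:good} the right side tends to $\|b\|_\rho$. Since $\omega\to1$ uniformly, (C4) follows. Proposition \ref{prop:strong} now proves Theorem \ref{thm:all}.\qed

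\paragraph{Random bandwidths.}
Let $\TT_n=\TT\cap[n^{-\alpha},n^{-\alpha/2}]$. In Corollary \ref{cor:random} we have $\PP(t_n\in\TT_n)\to1$. Fix $f$, $\varphi$ and $\varepsilon>0$. The probability that the error in \eqref{eq:strong} exceeds $\varepsilon$ tends to zero uniformly over deterministic $t\in\TT_n$. Otherwise we could select a sequence contradicting Theorem \ref{thm:all} with $d=p$. Conditioning on $Z$ proves the corollary.\qed

\subsection{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

We place infinitely many bottlenecks in series. Their resistances are summable, but at one particular bandwidth the bistochastic kernel greatly overestimates the $k$th of them.

\paragraph{The measure.}
For $k\ge k_0$, with $k_0$ large, put
\[
z_k=2^{-k},\qquad L_k=k^3,\qquad h_k=\exp(-2L_k^2/3).
\]
The intervals $[z_k-3L_kh_k,z_k+3L_kh_k]$ are disjoint and lie in $(0,1)$. Let $\rho$ have density proportional to
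\[
q(x)=\begin{cases}k^2h_k,&|x-z_k|\le h_k,\\ k^2L_kh_k,&h_k<|x-z_k|<L_kh_k,\\ 1,&\text{elsewhere in }[-1,1].\end{cases}
\]
Then $0<q\le1$, the integral of $q$ lies in $[1,2]$, and $\int_{-1}^11/q\le2+\sum_k4k^{-2}<\infty$. For $G\in C_b^2$ and $x<y$ in $[-1,1]$,
\[
|G(x)-G(y)|^2\le2\|G'\|_\rho^2\int_x^y\frac1q.
\]
This inequality passes to $\mathcal G$. Hence $H$ has compact resolvent, by the Arzel\`a--Ascoli theorem, and its kernel consists of the constants.

\paragraph{The weight of a cut.}
Fix $k$, drop it from $z_k,L_k,h_k$, and set $t=h^2$. Let $\sigma$ be any finite measure with $\sigma_t\sigma=\rho$, and use the notation of Section \ref{sec:rkhs}. We claim that
\begin{equation}\label{eq:cutweight}
\pi(x<z<y)\le Ch^2/k,
\end{equation}
with $C$ independent of $k$.

\begin{proof}
Use the coordinate $\xi=(x-z)/h$, in which the kernel is $e^{-(\xi-\xi')^2/4}$. Put $J=\{L\le|\xi|\le3L\}$. Since $\rho_{2t}\le Ch$, Lemma \ref{lem:pointwise} gives $\sigma_t\le C\sqrt h$ everywhere. Thus $\sigma=\rho/\sigma_t$ has density at least $c\sqrt h$ on $J$, with respect to $d\xi$. It follows that
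\[
\sigma_t\ge c\sqrt h\ \text{ on }J,\qquad\sigma_t\ge c\sqrt h\,e^{-(L+1)^2/4}\ \text{ on }[-L,L].
\]
The first bound shows in turn that the density of $\sigma$ on $J$ is at most $C\sqrt h$. Recall that $e^{-L^2}=h^{3/2}$. We divide the pairs $\xi<0<\xi'$ into four groups.

(i) Pairs with $\xi'-\xi\ge3L$ have weight at most $e^{-9L^2/4}=h^{27/8}$, by \eqref{eq:subg}. All other pairs lie in $[-3L,3L]^2$.

(ii) Pairs with both points in $J$ have weight at most $CL^2he^{-L^2}=CL^2h^{5/2}$.

(iii) Pairs with both points in $(-L,L)$ have weight at most
\[
\sigma\big((-L,L)\big)^2\le C(k^2L^2h^2)^2h^{-1}e^{(L+1)^2/2}=h^{9/4-o(1)}\qquad(k\to\infty).
\]

(iv) Suppose that $\xi'\in(0,L)$ and $\xi\in[-3L,-L]$; the remaining case is symmetric. The two-sided bound on $\sigma$ in $J$ gives
\[
P(\xi',[-3L,-L])\le C\,\frac{\int_L^{3L}e^{-(\xi'+y)^2/4}\,dy}{\int_L^{3L}e^{-(\xi'-y)^2/4}\,dy}\le Ce^{-L\xi'}.
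\]
Integrating with respect to $\rho$, the weight of these pairs is at most
\[
Ck^2h^2\Big(\int_0^1e^{-L\xi'}d\xi'+L\int_1^Le^{-L\xi'}d\xi'\Big)\le\frac{Ck^2h^2}L=\frac{Ch^2}k.
\]
The first three groups contribute $o(h^2/k)$, and the claim follows.
\end{proof}

\paragraph{Passage to the sample.}
Keep $t=h_k^2$ fixed, and let $\sigma^{(n)}$ be the measure of the bistochastic graph. On $[-1,1]$, Lemma \ref{lem:pointwise} gives $\sigma^{(n)}_t\le2$. Hence $\sigma^{(n)}\ge\hat\rho/2$ and $\sigma_t^{(n)}\ge e^{-1/t}/2$. The functions $\log\sigma_t^{(n)}$ are also $t^{-1}$-Lipschitz there.

On the almost sure event that $\hat\rho\to\rho$ weakly, every subsequence therefore has a further subsequence along which $\sigma_t^{(n)}$ converges uniformly to a positive function $\psi$. The measure $\sigma=\rho/\psi$ satisfies $\sigma_t=\psi$. Along this subsequence the edge measures converge weakly to the corresponding $\pi$, which is absolutely continuous. By \eqref{eq:energy} and \eqref{eq:cutweight},
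\[
\limsup_{n\to\infty}\EE_n\big(S_n\sign(\cdot-z_k)\big)\le C/k\qquad\text{almost surely.}
\]
Choose increasing integers $n_k$ such that $\varepsilon_n\le h_k^2$ for $n\ge n_k$, and such that this energy exceeds $2C/k$ for some $n\ge n_k$ with probability at most $2^{-k}$. For $n_k\le n<n_{k+1}$, put $t_n=h_k^2$ and $u=S_n\sign(\cdot-z_k)$.

Almost surely $\EE_n(u)\to0$, by the Borel--Cantelli lemma, and $\|u-S_n\sign\|_n\to0$, by the Glivenko--Cantelli theorem. Since $\sign$ has positive variance under $\rho$, we get $\lambda_2\to0$. Moreover, $\|(I+\LL)^{-1}u-u\|_n^2\le\EE_n(u)\to0$, whereas $(I+H)^{-1}\sign\ne\sign$. Thus \eqref{eq:strong} fails.\qed

\subsection{Proof of Theorem \ref{thm:doubling}}

\paragraph{Choice of the cells.}
By doubling there is $\beta_0\ge1$ with $\rho(B(x,ar))\ge ca^{\beta_0}\rho(B(x,r))$ for $x\in\supp\rho$ and $0<a\le1$. In particular $V(r)\ge cr^{\beta_0}$ for $r\le1$. Put
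\[
\delta=\max\Big\{t,\Big(\frac{\log n}{nV(\sqrt t)}\Big)^{1/(2\beta_0)}\Big\}\longrightarrow0.
\]
Partition $\supp\rho$ into the Voronoi cells of a maximal $\delta\sqrt t/2$-separated subset, breaking ties by a fixed order. Each cell has diameter at most $\delta\sqrt t$. It contains all points of the support at distance less than $\delta\sqrt t/4$ from its center, so $\rho(A)\ge c\delta^{\beta_0}V(\sqrt t)$.

Consequently $\rho(A)\ge t^\beta$ for some $\beta$, and $n\min_A\rho(A)/\log n\to\infty$. Lemma \ref{lem:conc}, a union bound over at most $n$ cells, and the Borel--Cantelli lemma give (C1). Condition (C2) holds because $U=\supp\rho$.

\paragraph{Strong convergence.}
By (C1) and Assumption \ref{ass:deg}, the masses $\nu(A)$, $m(A)$ and $\rho(A)$ are uniformly comparable. Summing \eqref{eq:shift} over the cells and using doubling, we find for $x\in\supp\rho$ that
\[
\nu_{4t}(x)\le C\rho_{8t}(x)\le C\rho(B(x,\sqrt t))\le C\rho_{t/4}(x)\le C\nu_{t/2}(x).
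\]
By Lemma \ref{lem:pointwise}, $K\le C$. This gives (C3) and shows that $\Gamma$, $\omega$ and $\omega^{-1}$ are uniformly bounded.

For a bounded Lipschitz function $\theta'$, condition (C1) gives
\[
\sum_A|\nu(A)-m(A)|\le\frac1n\sum_i|D_i-\theta(X_i)|+\int|\theta-\theta'|\,d(\hat\rho+\rho)+o(1).
\]
Letting $n\to\infty$ and then $\theta'\to\theta$ in $L^1(\rho)$, we see that the left side tends to zero. Thus $\omega\to1$ in $L^1(m)$ and $\nu\to m$ weakly. Together with \eqref{eq:Gamma}, this yields
\begin{equation}\label{eq:allb}
\limsup_{n\to\infty}\int\omega\langle b,\Gamma b\rangle\,dm\le\|b\|_m^2
\end{equation}
for every bounded Lipschitz $b$. Since $\omega\Gamma$ is uniformly bounded, \eqref{eq:allb} extends to all $b\in L^2(m;\R^p)$, on a single event of probability one. Hence (C4) holds, and Proposition \ref{prop:strong} applies.

\paragraph{Convergence of the eigenvalues.}
Assume that $H$ has compact resolvent. Approximate $(\phi_k,\nabla_m\phi_k)$, $k\le j$, by pairs $(G_k,\nabla G_k)$ with $G_k\in C_b^2$. Applying \eqref{eq:upper} and the min-max principle on the span of the vectors $S_nG_k$ gives $\limsup\lambda_j\le\mu_j$ almost surely.

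For the converse, pass to a subsequence along which $\lambda_j$ tends to its lower limit $\lambda$. Put $F_k=F_{u^{(k)}}$ for $k\le j$. The marginals of $\gamma$ in \eqref{eq:L2} are now $\rho$ and $(1+o(1))\hat\rho$. Hence the Gram matrix of $F_1,\dots,F_j$ in $L^2(\rho)$ tends to the identity. Taking $b=\nabla F_k$ in \eqref{eq:dual} shows that $\|\nabla F_k\|_m\le C\lambda_j^{1/2}$.

The form domain embeds compactly into $L^2(\rho)$. Along a further subsequence, $F_k\to g_k$ strongly in $L^2(\rho)$ and $\nabla F_k\to v_k$ weakly in $L^2(m;\R^p)$. The $g_k$ are orthonormal, and $(g_k,v_k)\in\mathcal G$ because $\mathcal G$ is weakly closed. For a unit vector $y\in\R^j$, apply \eqref{eq:dual} and \eqref{eq:allb} with $u=\sum_ky_ku^{(k)}$ and $b=\sum_ky_kv_k$. In the limit we get $\|b\|_m^2\le\lambda^{1/2}\|b\|_m$. Therefore
\[
\EE\Big(\sum_ky_kg_k\Big)\le\|b\|_m^2\le\lambda,
\]
and the min-max principle gives $\mu_j\le\lambda$.

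\paragraph{Convergence of the eigenspaces.}
Let $\mu_j<\mu_{j+1}$. Choose a continuous $\varphi$ that equals one on a neighborhood of $[0,\mu_j]$ and zero on a neighborhood of $[\mu_{j+1},\infty)$. For large $n$, the matrix $\varphi(\LL)$ is the projection onto the span of $u^{(1)},\dots,u^{(j)}$. By \eqref{eq:strong}, $\|\varphi(\LL)S_n\phi_k-S_n\phi_k\|_n\to0$ for $k\le j$.

The Gram matrix of $S_n\phi_1,\dots,S_n\phi_j$ tends to the identity. Hence $M=(\langle u^{(l)},S_n\phi_k\rangle_n)_{l,k\le j}$ satisfies $M^\top M\to I$. Taking for $O$ the orthogonal factor in the polar decomposition of $M$ proves \eqref{eq:spaces}.\qed

\subsection{Proof of Corollary \ref{cor:rect}}

The measure $\rho$ is doubling and $V(r)\ge cr^d$, so we only have to check Assumption \ref{ass:deg}. The volume bounds imply that $q_t=(4\pi t)^{-d/2}\rho_t$ lies between two positive constants on $\M$.

By rectifiability, at $\rho$-almost every $x$ there is a $d$-plane $T_x$ such that
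\[
r^{-d}\int\psi\Big(\frac{y-x}r\Big)\rho(dy)\to\theta(x)\int_{T_x}\psi\,d\mathcal H^d\qquad(r\to0)
\]
for all continuous compactly supported $\psi$; see \cite[Theorem 2.83]{AFP}. The upper volume bound extends this to Gaussian $\psi$. Thus $q_t\to\theta$ almost everywhere and in $L^1(\rho)$.

Conditionally on $X_i$, the degree $D_i$ consists of a diagonal term of order $1/(nt^{d/2})$ and a sum of independent terms in $[0,(4\pi t)^{-d/2}/n]$, each with mean $q_t(X_i)/n$. Since $nt^{d/2}/\log n\to\infty$, Lemma \ref{lem:conc} and a union bound give $\max_i|D_i-q_t(X_i)|\to0$ almost surely. The same lemma gives $\int|q_t-\theta|\,d\hat\rho\to0$ almost surely. This proves Assumption \ref{ass:deg}.

Finally, let $\M$ be a finite union of images of bi-Lipschitz maps $\Psi$ on $[0,1]^d$. For each of these maps and all $G\in C_b^2$,
\[
\|G\circ\Psi\|_{H^1((0,1)^d)}^2\le C\big(\|G\|_\rho^2+\|\nabla G\|_m^2\big).
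\]
This passes to $\mathcal G$, and Rellich's theorem shows that $H$ has compact resolvent.\qed

\appendix
\section{Appendix}
\subsection{Concentration inequalities}

We use the following standard forms of the Chernoff and Hoeffding bounds; see, e.g., \cite{MU}.

\begin{lemma}\label{lem:conc}
Let $\bar Y$ be the average of $n$ i.i.d.\ random variables with values in $[0,1]$ and mean $a$. For $0<\varepsilon\le1$,
\[
\PP(|\bar Y-a|>\varepsilon a)\le2e^{-na\varepsilon^2/3},\qquad\PP(|\bar Y-a|>\varepsilon)\le2e^{-2n\varepsilon^2}.
\]
\end{lemma}

\end{document}
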